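# Stability relative to the domain in linear optimization: a characterization for rectangular perturbations and ∀ℝ-completeness for arbitrary patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear optimization problems in which only part of the data is uncertain and only perturbations that preserve feasibility are considered. For continuous semi-infinite systems with fixed polyhedral side constraints, where a chosen set of columns is perturbed in all the remaining rows, we give a necessary and sufficient condition for lower semicontinuity of the feasible set relative to its domain. For left-hand side perturbations we compute the relative inner limit in every case and determine when a unique optimal solution is stable. For bounded feasible sets we also obtain the upper limit of the optimal value. For finite systems the lower semicontinuity condition can be tested in polynomial time, but one additional uncertain entry makes the question coNP-hard. For arbitrary patterns of independent entries and bounded nominal feasible sets, it is complete for the universal theory of the reals. This holds even when the feasible set is a segment and no two uncertain entries share a row or a column.

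**Mathematics Subject Classification:** *Primary*: 90C31, 90C34; *Secondary*: 15A39, 68Q17, 90C05.

**Key words:** Stability, semi-infinite optimization, structured perturbations, existential theory of the reals.

## 1 Introduction

Fix a compact Hausdorff space $T$, functions $\bar a\in\mathcal C(T,\mathbb R^n)$ and $b\in\mathcal C(T,\mathbb R)$, a polyhedron $X\subset\mathbb R^n$, a vector $c\in\mathbb R^n$ and an affine map $z:\mathbb R^n\to\mathbb R^p$. Each $\delta\in\mathcal C(T,\mathbb R^p)$, measured in the supremum norm, defines the problem

$$P(\delta):\qquad \inf\ c'x\quad\text{s.t.}\quad \bar a_t'x+\delta_t'z(x)\ge b_t,\ t\in T,\qquad x\in X .$$

We assume that $P(0)$ is feasible, and we are concerned with:

1. the feasible set $\mathcal F(\delta)$, the optimal set $\mathcal S(\delta)$ and the optimal value $v(\delta)$;
2. the domain $\operatorname{dom}\mathcal F=\{\delta:\mathcal F(\delta)\neq\emptyset\}$ and the nominal feasible set $F=\mathcal F(0)$;
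3. the *relative inner limit*
$$L=\{x:\ d(x,\mathcal F(\delta))\to0\ \text{ as }\delta\to0\text{ in }\operatorname{dom}\mathcal F\}.$$

The set $L$ is a closed subset of $F$, and $\mathcal F_{|\operatorname{dom}\mathcal F}$ is lower semicontinuous (lsc) at $0$ exactly when $L=F$. This is the natural notion of stability for degenerate systems whose true data are known to be consistent. The Slater condition is sufficient for it, but not necessary.

**Example 1.1 (perturbation models).** The choice $z(x)=x$ gives left-hand side perturbations, $z(x)=1$ gives right-hand side perturbations, and $z(x)=(x,1)$ gives perturbations of all the constraint data. If $z$ selects some coordinates of $(x,1)$, only the corresponding columns are uncertain. The rows defining $X$ never move. For finite systems, the model therefore covers every set of uncertain entries of the form (some rows) × (some columns). We call such patterns *rectangular*.

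**Example 1.2 (one segment, four behaviours).** Let $z(x)=x$, $X=\mathbb R^2$, and let $\beta$ be continuous with $\beta(0)=0$. The system

$$2|\beta(t)|x_1+x_2\ge\beta(t)\ \ (t\in[-1,1]),\qquad -x_2\ge0,\quad x_1\ge1,\quad -x_1\ge-2$$

has $F=[1,2]\times\{0\}$. For $\beta(t)=0,\ t^2,\ -t^2,\ t$, Theorem 3.4 gives, respectively, $L=F,\ \{(2,0)\},\ \{(1,0)\},\ \emptyset$. Thus $F$ and its position with respect to the origin do not determine stability.

Our two main results answer the question of relative stability in opposite ways.

* For every problem $P(\delta)$ as above, Theorem 3.2 characterizes $L=F$ in terms of the nominal data. It assumes neither boundedness nor the absence of trivial inequalities.
* For finite systems with arbitrary patterns of independently perturbed left-hand side entries, Theorem 5.2 shows that the same question is $\forall\mathbb R$-complete (for bounded $F$). It is thus as hard as deciding that a system of polynomial equations has no real solution, although each parameter occurs in a single entry.

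The closest precedents are two papers by Daniilidis, Goberna, López and Lucchetti. The first [5] studies relative lower semicontinuity in the three basic models of Example 1.1, with $X=\mathbb R^n$. When all data are perturbed and no inequality is trivial, it obtains the criterion $\dim F\in\{0,n\}$. For left-hand side perturbations it gives necessary conditions and sufficient ones. As far as we recall, the special role of feasible sets lying in a ray already appears there, and we claim no novelty for finite systems in those three models. The second paper [6] contrasts the criterion just quoted with the more complicated left-hand side case (Section 5.2), and proposes restricted sets of perturbations as a more general setting (Section 1). The constant perturbation used in our Lemma 2.2 comes from [6, Lemma 3.1].

Without the restriction to the domain, stability under perturbations of all the data is classical [11, 8]. Earlier hardness results concern other quantities. Hladík [9] proves NP-hardness for a worst-case derivative of the optimal value. Boveroux, Carvalho, Lodi and Louveaux [3] prove NP-completeness for the extreme optimal values over an interval, when one parameter occurs in many entries. Bürgisser and Cucker [4] classify continuity questions for functions given by arithmetic circuits.

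Section 2 identifies the points that survive a consistent perturbation. Section 3 treats the feasible set, and Section 4 the optimal value and the optimal set. Section 5 compares rectangular patterns with arbitrary ones.

## 2 Points that survive a consistent perturbation

We write $\operatorname{cl}$ and $\operatorname{ri}$ for closure and relative interior, and $F_\infty$ for the recession cone of $F$. An *open ray* is a set $\{re:r>0\}$ with $e\ne0$. Let $X=\{x:\varphi_i(x)\ge0,\ i\in I\}$, with $I$ finite and each $\varphi_i$ affine. Put

$$f_t(x)=\bar a_t'x-b_t,\qquad T(x)=\{t\in T:f_t(x)=0\},\qquad Z=\bigcap_{x\in F}T(x).$$

If $x^\circ\in\operatorname{ri}F$, then $T(x^\circ)=Z$. Hence $Z=\emptyset$ if and only if the *Slater condition* (SC) holds: some $x\in X$ satisfies $f_t(x)>0$ for all $t\in T$. A property holds *near* a subset of $T$ if it holds on an open set containing that subset.

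**Lemma 2.1.** *(i) Let $\delta^k\to0$ and $x^k\in\mathcal F(\delta^k)$. Every cluster point of $(x^k)$ lies in $F$. If $\|x^k\|\to\infty$, every cluster point of $(x^k/\|x^k\|)$ lies in $F_\infty$. In particular, if $F$ is bounded, the sets $\mathcal F(\delta)$ lie in a fixed ball for small $\delta$.*

*(ii) If $Z\neq\emptyset$, no $y\in X$ satisfies $f_t(y)>0$ for all $t\in Z$.*

**Proof.** For (i), pass to the limit in the constraints, after dividing by $\|x^k\|$ in the second case. For (ii), suppose that $y$ exists and take $x^\circ\in\operatorname{ri}F$. On the compact set $\{t:f_t(y)\le0\}$, which misses $Z$, the numbers $f_t(x^\circ)$ have a positive lower bound. So $(1-\theta)x^\circ+\theta y$ is a Slater point for small $\theta>0$, a contradiction. □

For $x\in F$, let $G(x)$ be the set of those $y\in F$ for which some $s\ge0$ satisfies

$$z(y)=s\,z(x)\qquad\text{and}\qquad f_t(y)\ge s\,f_t(x)\ \text{ for all } t \text{ near } T(x).\tag{1}$$

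This set is convex and contains $x$. The next two lemmas show that, when SC fails, it describes what must remain almost feasible if $x$ does.

**Lemma 2.2 (Cutting).** *Let $Z\ne\emptyset$, $x\in F$, and let $D$ be a compact convex set disjoint from $G(x)$. Then there are arbitrarily small $\delta$ such that $x\in\mathcal F(\delta)$ and $\mathcal F(\delta)\cap D=\emptyset$.*

**Proof.** Fix $\varepsilon>0$. If $z(x)=0$, put $\gamma=0$. Otherwise put

$$\gamma_t=-\min\{f_t(x),\varepsilon\}\,\frac{z(x)}{\|z(x)\|^2}.$$

Then $\gamma$ is continuous, vanishes on $Z$, tends to $0$ with $\varepsilon$, and $x\in\mathcal F(\gamma)$.

We claim that any $y\in\mathcal F(\gamma)$ with $z(y)\in\mathbb R_+z(x)$ belongs to $G(x)$. If $z(x)=0$, take $s=0$ in (1). Otherwise $z(y)=sz(x)$ gives $f_t(y)\ge s\min\{f_t(x),\varepsilon\}$ for all $t$. Hence $y\in F$, and (1) holds on the open set $\{t:f_t(x)<\varepsilon\}$.

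The compact convex set $z(\mathcal F(\gamma)\cap D)$ is therefore disjoint from the closed cone $\mathbb R_+z(x)$. If it is empty, take $\delta=\gamma$. If not, separation gives $w\in\mathbb R^p$ with

$$w'z(x)\ge0,\qquad w'z(y)<0\ \text{ for all } y\in\mathcal F(\gamma)\cap D.$$

Let $\delta^k_t=\gamma_t+w/k$, so that $x\in\mathcal F(\delta^k)$. Suppose that there are $y^k\in\mathcal F(\delta^k)\cap D$ for infinitely many $k$. They cluster at a point of $\mathcal F(\gamma)\cap D$, so $w'z(y^k)<0$ for some $k$. For $t\in Z$ this gives $f_t(y^k)\ge-w'z(y^k)/k>0$, contrary to Lemma 2.1(ii). Thus $\delta^k$ has the required properties for all large $k$. □

**Lemma 2.3 (Transport).** *If $\delta^k\to0$, $x^k\in\mathcal F(\delta^k)$ and $x^k\to x$, then $d(y,\mathcal F(\delta^k))\to0$ for every $y\in\operatorname{cl}G(x)$.*

**Proof.** It suffices to treat $y\in G(x)$. Let (1) hold with the number $s$ on an open set $U\supset T(x)$. For $\theta\in(0,1)$ put

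$$x_\theta=(1-\theta)x+\theta y,\qquad m=1-\theta+s\theta>0,\qquad y^k=x_\theta+m(x^k-x).$$

Every affine map $\psi$ satisfies

$$\psi(y^k)=m\,\psi(x^k)+\theta\,(\psi(y)-s\psi(x)).$$

Hence $z(y^k)=mz(x^k)$, and $f_t(y^k)\ge mf_t(x^k)$ for $t\in U$. So $y^k$ satisfies the constraints of $P(\delta^k)$ indexed by $U$. Likewise, $\varphi_i(y^k)\ge0$ whenever $\varphi_i(x)=0$.

The remaining $f_t$ and $\varphi_i$ have a common positive lower bound at $x$, by compactness of $T\setminus U$, and therefore at $x_\theta$. Since $y^k\to x_\theta$ and $\delta^k\to0$, we get $y^k\in\mathcal F(\delta^k)$ for large $k$. Let $\theta\uparrow1$. □

## 3 Relative stability of the feasible set

**Theorem 3.1 (The relative inner limit).** *If SC holds, then $L=F$. If SC fails, then*

$$L\subset\bigcap_{x\in F}\operatorname{cl}G(x),\tag{2}$$

*with equality whenever $F$ is bounded.*

**Proof.** Slater points, if there are any, are dense in $F$, and each stays feasible for small $\delta$. This proves the first statement.

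Let SC fail. If $y\notin\operatorname{cl}G(x)$, Lemma 2.2 applied to a small closed ball around $y$ shows that $y\notin L$. Conversely, let $F$ be bounded, $\delta^k\to0$ and $x^k\in\mathcal F(\delta^k)$. By Lemma 2.1, each subsequence of $(x^k)$ has a further subsequence converging to some $x\in F$. Lemma 2.3 then gives the reverse inclusion. □

In the next result $F$ may be unbounded, so the perturbed feasible points may escape to infinity.

**Theorem 3.2 (Characterization of relative lower semicontinuity).** *The mapping $\mathcal F_{|\operatorname{dom}\mathcal F}$ is lsc at $0$ if and only if at least one of the following holds:*

*(i) SC;*

*(ii) $z=0$ on $F$;*

*(iii) $z(F)$ lies in an open ray and, for all $t$ near $Z$, the quotient $f_t(x)/\|z(x)\|$ does not depend on $x\in F$.*

**Proof.** *Necessity.* Assume that $L=F$ and that (i) and (ii) fail. Take $y\in F$ with $z(y)\neq0$. By (2), $z(y)\in\mathbb R_+z(x)$ for every $x\in F$. Thus $z(F)$ lies in an open ray, and $r=\|z\|$ is affine and positive on $F$.

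Fix $x^\circ\in\operatorname{ri}F$. By (2) the convex set $G(x^\circ)$ is dense in $F$, so it contains $\operatorname{ri}F$. Choose $y_1,\dots,y_m\in\operatorname{ri}F$ that affinely span $F$ and have $x^\circ$ as their barycentre. For all $t$ in one open set $U\supset Z$, the affine function

$$y\mapsto f_t(y)-\frac{f_t(x^\circ)}{r(x^\circ)}\,r(y)$$

is nonnegative at every $y_j$, by (1). It vanishes at $x^\circ$, hence at every $y_j$, hence on $F$. This is (iii).

*Sufficiency.* Case (i) is in Theorem 3.1. In case (ii), $F\subset\mathcal F(\delta)$ for every $\delta$. Assume (iii), with an open set $U\supset Z$, and fix $x^\circ\in\operatorname{ri}F$. As $L$ is closed, it is enough to prove that $x^\circ\in L$.

Write $\tilde x=(x,1)$, and regard affine maps of $x$ as linear maps on $\mathbb R^{n+1}$. Put

$$\Lambda=\operatorname{span}\{\tilde x:x\in F\},\qquad N=\{\xi\in\Lambda:z(\xi)=0\}.$$

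Since $z(\Lambda)$ is a line, $\Lambda=N\oplus\mathbb R\tilde x^\circ$. We divide the constraint functionals into two groups.

* The first group consists of the $f_t$ with $t\in U$ and the $\varphi_i$ that vanish on $F$. All of them vanish on $N$, because by (iii) each such $f_t$ is a multiple of a linear functional of $z$ on $\Lambda$.
* The second group consists of the other $f_t$, the other $\varphi_i$, and the last coordinate. This is a bounded family of functionals with a common positive lower bound at $\tilde x^\circ$.

If the first group is nonnegative at $\xi$, then for small $\theta>0$ the vector $\tilde x^\circ+\theta\xi$ is a positive multiple of some $\tilde y$ with $y\in F$. Hence $\xi\in\Lambda$.

Now let $\delta^k\to0$ and $x^k\in\mathcal F(\delta^k)$. We have $\tilde x^k\notin N$, since otherwise $z(x^k)=0$ and $x^k\in F$, contrary to (iii). So we can write

$$\tilde x^k/\rho_k=\nu^k+\omega^k,\qquad \rho_k>0,\quad \nu^k\in N,\quad \omega^k\perp N,\quad\|\omega^k\|=1.$$

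The vector $\omega^k$ satisfies the homogenized constraints of $P(\delta^k)$ in the first group. Along a subsequence, $\omega^k\to\omega$. The first group is nonnegative at $\omega$, so $\omega\in\Lambda\setminus N$. Consequently $\tilde x^\circ=s\omega+\nu$ with $\nu\in N$ and $s\ne0$.

Suppose that $s<0$. Consider

$$\hat\nu^k:=\nu+|s|\nu^k=\tilde x^\circ+|s|\,\tilde x^k/\rho_k+|s|(\omega-\omega^k)\in N.$$

Uniformly in $t$, we have $f_t(\tilde x^k/\rho_k)\ge-(\delta_t^k)'z(\omega^k)\to0$. The $\varphi_i$ and the last coordinate are nonnegative at $\tilde x^k$. So the second group is positive at $\hat\nu^k$ for large $k$, while the first group vanishes there. Dividing by the last coordinate produces a point of $F$ at which $z=0$, a contradiction.

Thus $s>0$. The vectors $s\omega^k+\nu$ satisfy the perturbed constraints of the first group and converge to $\tilde x^\circ$. For large $k$ they satisfy those of the second group as well. Dividing by the last coordinate, we obtain points of $\mathcal F(\delta^k)$ converging to $x^\circ$. The argument applies to every subsequence, so $x^\circ\in L$. □

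**Corollary 3.3 (The three basic models).** *The mapping $\mathcal F_{|\operatorname{dom}\mathcal F}$ is lsc at $0$ if and only if SC holds, or $F$ is a singleton, or:*

*(A) for $z(x)=x$: $F$ lies in an open ray and $b=0$ near $Z$;*

*(B) for $z(x)=1$: $\bar a_t$ is orthogonal to $F-F$ for all $t$ near $Z$.*

*For $z(x)=(x,1)$ there is no further case.*

**Proof.** For (A), observe that $f_t(re)/r=\bar a_t'e-b_t/r$. The rest is read directly from Theorem 3.2. □

For left-hand side perturbations we can list all the possibilities for $L$.

**Theorem 3.4 (The inner limit under left-hand side perturbations).** *Let $z(x)=x$. Suppose that SC fails and that $F$ is not a singleton.*

*(A) If $F$ lies in no open ray, then $L=F\cap\{0\}$.*

*(B) Otherwise, write $F=\{re:r\in J\}$, where $\|e\|=1$ and $J$ is a closed interval with endpoints $0<r_-<r_+\le+\infty$. Then:*

* *$L=F$ if $b=0$ near $Z$;*
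* *$L=\{r_-e\}$ if $b\le0$ near $Z$, but not $b=0$ near $Z$;*
* *$L=\{r_+e\}$ if $b\ge0$ near $Z$, but not $b=0$ near $Z$, and $r_+<+\infty$;*
* *$L=\emptyset$ in all other cases.*

**Proof.** (A) By (2), a nonzero point of $L$ would put $F$ in an open ray. If $0\in F$, then $0\in\mathcal F(\delta)$ for every $\delta$.

(B) Let $r\in\operatorname{int}J$ and $\rho\in J$. By (1), $\rho e\in G(re)$ if and only if $(\rho-r)b_t\ge0$ near $Z$. If $b$ takes positive values in every neighbourhood of $Z$, then (2) gives $L\subset\{r_+e\}$, where this set is empty if $r_+=+\infty$. If $b$ takes negative values in every neighbourhood of $Z$, then $L\subset\{r_-e\}$.

For the reverse inclusions, let $\delta^k\to0$ and $x^k\in\mathcal F(\delta^k)$. By Lemma 2.1 we may assume that $x^k/\|x^k\|\to e$ and $\|x^k\|\to r\in[r_-,r_+]$, possibly with $r=+\infty$. For $\rho\in\operatorname{int}J$ put $\theta_k=\rho/\|x^k\|$ and $y^k=\theta_kx^k\to\rho e$. Whenever $(\theta_k-1)b_t\ge0$, we have

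$$(\bar a_t+\delta^k_t)'y^k\ge\theta_kb_t\ge b_t.$$

The $\varphi_i$ that vanish on $F$ are linear, so they are nonnegative at $y^k$. The other $\varphi_i$, and the $f_t$ outside any open set containing $Z$, have a positive lower bound at $\rho e$.

If $b\le0$ near $Z$, it follows that $y^k\in\mathcal F(\delta^k)$ for large $k$ whenever $\rho<r$. So $d(r_-e,\mathcal F(\delta^k))\to0$: let $\rho\downarrow r_-$, or use $x^k$ itself if $r=r_-$. The case of $b\ge0$ near $Z$ and $r_+<+\infty$ is symmetric. The case $b=0$ is in Corollary 3.3. □

**Remark.** Polyhedrality of $X$ cannot be dropped from Theorem 3.2. Take $X=\{x:x_3^2\le x_1x_2,\ 0\le x_1\le1,\ x_2\ge0\}$, $z=1$, and the constraints $x_2\le0$, $x_3\ge0$. Then (iii) holds and $F=[0,1]\times\{(0,0)\}$. Yet the perturbed constraints $x_2\le\varepsilon^2$, $x_3\ge\varepsilon$ leave only the point $(1,\varepsilon^2,\varepsilon)$.

## 4 Relative stability of the optimal value and the optimal set

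If $F$ is bounded, Lemma 2.1 shows that $v$ is lsc at $0$. Under SC it is also upper semicontinuous there. The remaining case is settled by an exact formula.

**Theorem 4.1 (Upper limit of the optimal value).** *If $F$ is bounded and SC fails, then*

$$\limsup_{\delta\to0,\ \delta\in\operatorname{dom}\mathcal F}v(\delta)=\sup_{x\in F}\ \inf_{y\in G(x)}c'y .$$

*Hence $v_{|\operatorname{dom}\mathcal F}$ is continuous at $0$ if and only if $\operatorname{cl}G(x)$ meets $\mathcal S(0)$ for every $x\in F$.*

**Proof.** Take $\delta^k\to0$ in $\operatorname{dom}\mathcal F$ realizing the upper limit. After passing to a subsequence, there are $x^k\in\mathcal F(\delta^k)$ with $x^k\to x\in F$. By Lemma 2.3, $\lim v(\delta^k)\le c'y$ for all $y\in G(x)$.

Conversely, let $x\in F$ and $\alpha<\inf_{y\in G(x)}c'y$. Let $B$ be a closed ball containing $\mathcal F(\delta)$ for all small $\delta$. Lemma 2.2, with $D=\{y\in B:c'y\le\alpha\}$, gives arbitrarily small $\delta\in\operatorname{dom}\mathcal F$ with $v(\delta)>\alpha$. The last assertion follows because each $\operatorname{cl}G(x)$ is a compact subset of $F$. □

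If $T$ is finite, then $G(x)=\{y\in F:z(y)\in\mathbb R_+z(x)\}$. For left-hand side perturbations, the formula then minimizes the cost along each ray from the origin that meets $F$, and takes the supremum over these rays.

**Theorem 4.2 (Stability of a unique solution).** *Let $\mathcal S(0)=\{\bar x\}$, with $F$ possibly unbounded. The following are equivalent:*

*(i) $\bar x\in L$;*

*(ii) $\mathcal S_{|\operatorname{dom}\mathcal F}$ is continuous at $0$;*

*(iii) $v_{|\operatorname{dom}\mathcal F}$ is continuous at $0$.*

*For $z(x)=x$, they hold exactly in the following cases: SC holds; $\bar x=0$; $F=\{\bar x\}$; or $F$ is as in Theorem 3.4(B) and either $\bar x=r_-e$ with $b\le0$ near $Z$, or $\bar x=r_+e$ with $b\ge0$ near $Z$.*

**Proof.** We first observe that

$$\delta^k\to0,\quad x^k\in\mathcal F(\delta^k),\quad\limsup c'x^k\le v(0)\quad\Longrightarrow\quad x^k\to\bar x.\tag{3}$$

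Indeed, by Lemma 2.1 every cluster point is optimal. An unbounded subsequence would yield a nonzero $u\in F_\infty$ with $c'u\le0$, contradicting uniqueness.

Assume (i), and let $\delta^k\to0$ in $\operatorname{dom}\mathcal F$. Take $y^k\in\mathcal F(\delta^k)$ with $y^k\to\bar x$. By (3), the nonempty closed sets $\{x\in\mathcal F(\delta^k):c'x\le c'y^k\}$ shrink to $\bar x$. They are eventually compact, so $\mathcal S(\delta^k)$ is nonempty and shrinks to $\bar x$. This is (ii), which implies (iii). Under (iii), one can choose $x^k\in\mathcal F(\delta^k)$ as in (3), which gives (i).

The list follows from Corollary 3.3 and Theorem 3.4, since a unique minimizer on a nondegenerate interval is an endpoint. □

**Remark.** Theorem 4.11 of [6], in the version cited, asserts that uniqueness alone implies (ii). Example 1.2 with $\beta(t)=t^2$ and $c=(1,0)$ shows that it does not. Theorem 4.2 supplies the missing condition.

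## 5 Rectangular vs. arbitrary patterns

Consider now a finite rational system $My\ge b$ with a nonempty feasible set, a rational cost vector, and a set $\Pi$ of positions of $M$. The admissible perturbations are the real matrices $\Delta$ supported on $\Pi$, with the maximum norm. Thus the entries in $\Pi$ vary independently and all other data are fixed. We keep the notation $\mathcal F,\mathcal S,v$ for the problem with constraints $(M+\Delta)y\ge b$. Lemma 2.1(i) remains valid, with the same proof.

We use the following conventions to describe instances.

* An *uncertain inequality* compares a linear form $p$ with $\delta q$, where $q$ is an affine form. It is realized by a new variable, set equal to $q$ by fixed constraints. The coefficient of that variable in the inequality is nominally $0$ and is the only uncertain entry of the row. We suppress these auxiliary variables.
* An *uncertain equation* $p=\delta q$ stands for the two uncertain inequalities $\delta^-q\le p\le\delta^+q$, with independent parameters $\delta^\pm$. Assigning a value to $\delta$ means assigning it to both.

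### 5.1 One entry beyond a rectangle

**Proposition 5.1.** *For rectangular $\Pi$, lower semicontinuity of $\mathcal F_{|\operatorname{dom}\mathcal F}$ at $0$ can be decided in polynomial time. It is coNP-hard to decide when $\Pi$ consists of a subset of one column together with one further position.*

**Proof.** For finite $T$ the set $Z$ is open. Theorem 3.2 then says that SC holds, or $z(F)=\{0\}$, or $z(F)$ spans a line and does not contain $0$. These conditions can be checked by linear programming.

For hardness, we reduce from the NP-complete question of whether a graph $(\{1,\dots,N\},E)$ has a cut with at least $K\ge1$ edges [7]. Impose the fixed constraints

$$1\le x\le2,\qquad0\le u_i\le u_0,\qquad|u_i-u_j|\le t_{ij}\le u_0\quad(ij\in E),$$

$$0\le w\le|E|u_0,\qquad w\ge\sum_{ij\in E}t_{ij}-(K-1)u_0 .$$

Add the uncertain equations $u_a=\lambda_a\cdot1$, $0\le a\le N$, all using the same auxiliary variable, and the uncertain inequality $\kappa x\ge w$. The nominal feasible set is a segment parametrized by $x$. At perturbed feasible points, $u,t,w$ are $O(\|\Delta\|)$.

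Suppose that a cut with indicator vector $\chi$ has $K'\ge K$ edges. Take $\lambda=s(1,\chi)$ and $\kappa=s(K'-K+1)/2$, with $s>0$ small. The system is feasible and forces $x=2$, so lower semicontinuity fails.

If there is no such cut, convexity gives $\sum|u_i-u_j|\le(K-1)u_0$ at every feasible point. Feasibility also gives $\kappa\ge0$. We may therefore replace $t_{ij}$ by $|u_i-u_j|$, $w$ by $0$, and $x$ by any point of $[1,2]$. So lower semicontinuity holds. □

### 5.2 Arbitrary patterns

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding existential sentences over the reals. It contains NP, and $\forall\mathbb R$ is the class of complements; see [12]. We use the following theorem of Abrahamsen, Adamaszek and Miltzow [1]: *it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms*

$$\xi_i=1,\qquad\xi_i+\xi_j=\xi_l,\qquad\xi_i\xi_j=1\tag{4}$$

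*has a solution in $[1/2,2]^N$.*

**Theorem 5.2 ($\forall\mathbb R$-completeness).** *For instances with $\mathcal F(0)$ nonempty and bounded, each of the following questions is $\forall\mathbb R$-complete:*

*(A) Is $\mathcal F_{|\operatorname{dom}\mathcal F}$ lsc at $0$?*

*(B) Is $v_{|\operatorname{dom}\mathcal F}$ continuous at $0$?*

*Both remain so when $\mathcal F(0)$ is a segment, $\mathcal S(0)$ is a singleton, all data are integers in $[-3,3]$, and no two positions of $\Pi$ share a row or a column.*

The obstacle to a reduction is that no parameter can be used twice. We overcome it by letting a parameter multiply $1+h$, where $h$ is very small. The constant term makes feasibility force this parameter to be close to another one, while the term in $h$ carries out a multiplication. A final inequality turns any positive defect into a jump of the feasible set.

**Proof.** *Step 1: the construction.* Take a system (4) with $N\geq1$. Let $Q$ be the polytope of points of $[1/2,2]^N$ satisfying its linear equations. Let $E$ be the set of pairs $e=(i,j)$ occurring in its equations $\xi_i\xi_j=1$. Let $\widehat Q$ be the cone of vectors $u=(u_0,\dots,u_N)$ such that $u_0\le2u_i$ and $u_i\le2u_0$ for $i\ge1$, and such that the linear equations hold with $u_0$ in place of $1$. On this cone $u_0\ge0$, and $(u_1,\dots,u_N)/u_0\in Q$ when $u_0>0$.

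The variables are $x,u,\eta,\tau$, two variables $\alpha_e,\beta_e$ for each $e\in E$, and one variable $g_k$ for each $k\in\{0\}\cup(E\times\{1,2,3,4\})$. Each $k$ is assigned an index $a(k)$ and one of the variables, denoted by $h_k$. For $e=(i,j)$ the assignment is:

| $k$ | $0$ | $e1$ | $e2$ | $e3$ | $e4$ |
|---|---|---|---|---|---|
| $a(k)$ | $0$ | $i$ | $0$ | $j$ | $0$ |
| $h_k$ | $\tau$ | $\alpha_e$ | $\beta_e$ | $\beta_e$ | $\alpha_e$ |

We minimize $x$ subject to the fixed constraints

$$1\le x\le2,\qquad u\in\widehat Q,\qquad\tau\le\eta,\tag{5}$$

$$|\alpha_e|\le\tau,\qquad|\beta_e|\le3\tau,\qquad|g_k|\le\tau,\qquad g_{e1}=g_{e2},\tag{6}$$

the uncertain equations

$$u_a=\lambda_a\cdot1\ \ (0\le a\le N),\qquad\eta=\mu u_0,\qquad u_{a(k)}+g_k=\delta_k(1+h_k),\tag{7}$$

and the uncertain inequalities

$$\sum_{e\in E}(g_{e3}-g_{e4})\ge\sigma g_0,\tag{8}$$

$$\kappa x\ge\eta-\tau.\tag{9}$$

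Each uncertain inequality, including each half of an equation in (7), has its own auxiliary variable. So the data and the pattern have the stated form, and the construction takes polynomial time.

Put $\varepsilon=\|\Delta\|$. Every feasible point satisfies

$$|u_a|\le\varepsilon,\qquad0\le\tau\le\eta\le\varepsilon u_0\le\varepsilon^2.\tag{10}$$

For $\Delta=0$, the feasible points are those with $x\in[1,2]$ and all other displayed variables zero. Thus $\mathcal F(0)$ is a segment, $\mathcal S(0)$ is a singleton and $v(0)=1$. By (6) and (10), every point of $\mathcal F(\Delta)$ is within $O(\varepsilon)$ of the point of $\mathcal F(0)$ with the same $x$.

*Step 2: if (4) has a solution $\xi$, both answers are negative.* Put $\xi_0=1$. For small $s>0$ choose

$$\lambda_a=s\xi_a,\qquad\delta_k=s\xi_{a(k)},\qquad\mu=\sigma=s,\qquad\kappa=s^2/2 .$$

Then (7) says that $u_a=s\xi_a$, $\eta=s^2$ and $g_k=s\xi_{a(k)}h_k$. The equation $g_{e1}=g_{e2}$ gives $\beta_e=\xi_i\alpha_e$, whence

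$$g_{e3}-g_{e4}=s(\xi_i\xi_j-1)\alpha_e=0.$$

So (8) reads $0\ge s^2\tau$. Hence $\tau=0$, and (9) forces $x=2$. Conversely, the point with these $u,\eta$, with $x=2$, and with $\tau,\alpha,\beta,g$ zero is feasible. We have found arbitrarily small $\Delta\in\operatorname{dom}\mathcal F$ for which $x=2$ throughout $\mathcal F(\Delta)$.

*Step 3: if (4) has no solution, both answers are positive.* By compactness there is $\gamma>0$ such that

$$\sum_{(i,j)\in E}|\xi_i\xi_j-1|\ge\gamma\qquad\text{for all }\xi\in Q.\tag{11}$$

Let $\varepsilon$ be small and take any point of $\mathcal F(\Delta)$. We claim that there is a feasible point with $\tau=\eta$.

We may assume that $\tau<\eta$ at the given point. Then $u_0>0$ by (10). Put $\xi_a=u_a/u_0$, so that $\xi_0=1$ and $(\xi_1,\dots,\xi_N)\in Q$. By (6) and (10), $1+h_k>0$. Define

$$\bar\delta_k=\frac{u_{a(k)}+g_k}{1+h_k}\in[\delta_k^-,\delta_k^+],\qquad\rho_k=\bar\delta_k/u_0 .$$

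Then

$$|\bar\delta_k-u_{a(k)}|=|g_k-\bar\delta_kh_k|\le(1+3\varepsilon)\tau\le2\varepsilon u_0,$$

and therefore

$$|\rho_k-\xi_{a(k)}|\le2\varepsilon.\tag{12}$$

Define a direction in the variables $(\tau,\alpha,\beta,g)$ by

$$\hat\tau=1,\qquad\hat\alpha_e=\operatorname{sign}(\xi_i\xi_j-1),\qquad\hat\beta_e=\hat\alpha_e\,\frac{\rho_{e1}}{\rho_{e2}},\qquad\hat g_k=\bar\delta_k\hat h_k .$$

For $\varepsilon\le1/8$ it satisfies (6), by (12) and $|\bar\delta_k|\le\varepsilon$. Moreover, by (11) and (12),

$$\sum_e(\hat g_{e3}-\hat g_{e4})-\sigma\hat g_0
=u_0\Big[\sum_e\hat\alpha_e\Big(\frac{\rho_{e1}\rho_{e3}}{\rho_{e2}}-\rho_{e4}\Big)-\sigma\rho_0\Big]\ge u_0(\gamma-C\varepsilon),$$

where $C$ depends only on $|E|$. So for small $\varepsilon$ the direction also satisfies (8).

Add $\eta-\tau$ times this direction to the given point, leaving $x,u,\eta$ unchanged. The constraints (6) and (8) define a convex cone, so they persist. The new value of $\tau$ is $\eta$, so (5) holds. The identities $u_{a(k)}+g_k=\bar\delta_k(1+h_k)$ persist, and still $1+h_k\ge1-3\varepsilon^2>0$. Hence (7) holds. Finally, (9) at the original point implies $\kappa\ge0$, so (9) holds at the new point. This proves the claim.

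At a feasible point with $\tau=\eta$, constraint (9) reduces to $\kappa x\ge0$, and $x$ can be replaced by any number in $[1,2]$. Thus, for all small $\Delta\in\operatorname{dom}\mathcal F$, we have $v(\Delta)=1$, and every point of $\mathcal F(0)$ is within $O(\varepsilon)$ of $\mathcal F(\Delta)$. Steps 2 and 3 prove $\forall\mathbb R$-hardness.

*Step 4: membership.* We use a standard argument based on effective quantifier elimination; compare [12]. For (A), let $\Phi(\varepsilon,\rho)$ assert that there are $\bar y\in\mathcal F(0)$ and an admissible $\Delta$ with $\|\Delta\|\le\rho$ such that $\mathcal F(\Delta)$ is nonempty and misses $\{y:\|y-\bar y\|_\infty\le\varepsilon\}$. For (B), replace this cube by $\{y:c'y\le v(0)+\varepsilon\}$, where the rational number $v(0)$ is computed beforehand.

By Farkas' lemma, $\Phi$ is an existential formula of polynomial size and degree two. Since $\mathcal F(0)$ is compact and $v$ is lsc at $0$, the answer is negative exactly when

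$$\exists\varepsilon>0\ \ \forall\rho>0:\ \Phi(\varepsilon,\rho).\tag{13}$$

The truth of $\Phi$ is preserved when $\varepsilon>0$ decreases or $\rho$ increases.

By [2, Theorem 14.16], $\Phi$ is equivalent to a Boolean combination of sign conditions on integer polynomials in $(\varepsilon,\rho)$ whose degrees and coefficient bit sizes are at most $D=2^m$. Here $m$ is a fixed polynomial in the input size. Consider the region

$$0<\varepsilon\le2^{-4D},\qquad0<\rho\le\varepsilon^{2D}.$$

In each nonzero polynomial, select the monomial of least degree in $\rho$ and, among those, of least degree in $\varepsilon$. On the region, every other monomial is at most $\varepsilon$ times the selected one. Since $(D+1)^22^D\varepsilon<1$, the polynomial has constant sign there.

So $\Phi$ has constant truth value on the region. By monotonicity, (13) is equivalent to $\Phi(\varepsilon_0,\varepsilon_0^{2D})$ with $\varepsilon_0=2^{-4D}$. Both numbers are defined by $O(m)$ successive squarings of $1/2$. Hence (13) is equivalent to an existential sentence of polynomial size. □

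On the instances constructed above, $\mathcal S_{|\operatorname{dom}\mathcal F}$ is continuous at $0$ exactly when (4) has no solution. So the stability of a unique optimal solution is also $\forall\mathbb R$-hard to decide. Unless $\mathrm P=\exists\mathbb R$, no criterion that can be checked in polynomial time extends Theorem 3.2 to arbitrary patterns. Unless $\mathrm{NP}=\exists\mathbb R$, the failure of relative stability does not even have certificates verifiable in polynomial time.

## References

[1] ABRAHAMSEN, M., ADAMASZEK, A., MILTZOW, T., The art gallery problem is ∃ℝ-complete, *J. ACM* **69** (2022), Article 4.

[2] BASU, S., POLLACK, R., ROY, M.-F., *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin, 2006.

[3] BOVEROUX, L., CARVALHO, M., LODI, A., LOUVEAUX, Q., On the complexity of linear programs with parametric constraint matrices, arXiv:2610.20422 (2026).

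[4] BÜRGISSER, P., CUCKER, F., Exotic quantifiers, complexity classes, and complete problems, *Found. Comput. Math.* **9** (2009), 135–170.

[5] DANIILIDIS, A., GOBERNA, M.A., LÓPEZ, M.A., LUCCHETTI, R., Lower semicontinuity of the feasible set mapping of linear systems relative to their domains, *Set-Valued Var. Anal.* **21** (2013), 67–92.

[6] DANIILIDIS, A., GOBERNA, M.A., LÓPEZ, M.A., LUCCHETTI, R., Stability in linear optimization under perturbations of the left-hand side coefficients, *Set-Valued Var. Anal.* **23** (2015), 737–758. Statements and numbering are cited from the preprint version.

[7] GAREY, M.R., JOHNSON, D.S., STOCKMEYER, L., Some simplified NP-complete graph problems, *Theoret. Comput. Sci.* **1** (1976), 237–267.

[8] GOBERNA, M.A., LÓPEZ, M.A., *Linear Semi-Infinite Optimization*, Wiley, Chichester, 1998.

[9] HLADÍK, M., Linear programming sensitivity measured by the optimal value worst-case analysis, arXiv:2307.06733 (2023).

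[10] ROCKAFELLAR, R.T., *Convex Analysis*, Princeton University Press, Princeton, 1970. (Source of the facts on separation, relative interiors and recession cones used in Sections 2–4.)

[11] ROBINSON, S.M., Stability theory for systems of inequalities. Part I: Linear systems, *SIAM J. Numer. Anal.* **12** (1975), 754–769.

[12] SCHAEFER, M., ŠTEFANKOVIČ, D., Fixed points, Nash equilibria, and the existential theory of the reals, *Theory Comput. Syst.* **60** (2017), 172–193.
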